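\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newtheorem*{aspt}{Assumption H$(s)$}
\numberwithin{equation}{section}

\newcommand{\argmax}{\mathop{\mathrm{argmax}}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\diam}{\mathop{\mathrm{diam}}}
\newcommand{\PP}{\mathbf{P}^\star}
\newcommand{\EE}{\mathbf{E}^\star}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Rough kernels and minimal penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider an i.i.d.\ sample from a finite mixture of translates of a known
kernel, with locations in a compact subset of $\R^d$. We determine how the
minimal penalty for estimating the number $q$ of components depends, in the
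worst case, on the H\"older exponent $s$ of the kernel. For $s=2$, every
sublinear penalty per component that grows faster than $\log\log n$ is
strongly consistent. For $1\le s<2$, the minimal penalty is exactly $1/s-1/2$
times the BIC penalty. For $s<1$, it is quadratic in $q$, with leading term
$\frac d4(1/s-1)\,q^2\log n$. Thus BIC is strongly consistent for Lipschitz
kernels, with no prior bound on the order, whereas for a generic kernel of any
lower H\"older exponent no multiple of BIC is even weakly consistent.
\end{abstract}

\maketitle

\section{Introduction}

Let $f_0$ be a probability density on $\R^d$, called the kernel, and let
$\M_q$ consist of the mixtures of $q$ translates of $f_0$ with locations in a
compact set $\Theta$. We observe an i.i.d.\ sample from a mixture $f^\star$
with $q^\star$ components. The standard estimator of $q^\star$ is
$$
  \hat q_n=\argmax_{q\ge1}\{\hat\ell_n(q)-\pen(n,q)\},
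$$
where $\hat\ell_n(q)$ is the maximal log-likelihood in $\M_q$. The standard
penalty is that of BIC, $\frac12\{(d+1)q-1\}\log n$.

Keribin \cite{Ker00} proved that BIC is consistent when the order is bounded a
priori and the components have five derivatives. Gassiat and van Handel
\cite{GvH13} removed the bound on the order and showed that the minimal penalty
for strong consistency is of order $\log\log n$. They assume that $f_0$ is
$C^3$, in order to apply the local entropy bounds of \cite{GvH14}. It is noted
in \cite{GvH14} that such bounds need some smoothness; see also \cite{Ciu02}
for the likelihood ratio with a discontinuous kernel. Without
differentiability, Nguyen and Nguyen \cite{NN25} obtain consistency in
probability, for bounded order, after multiplying the BIC penalty by a slowly
diverging factor. Other recent work treats likelihood ratios for Gaussian and
Poisson mixtures \cite{ZV25} and minimax order estimation for Gaussian mixtures
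\cite{GN26}.

These results do not say whether smoothness is needed by the estimator or only
by the proofs. After all, the number of parameters does not depend on $f_0$.
We therefore ask: \emph{how does the minimal penalty depend on the smoothness
of the kernel?} In the worst case over kernels of H\"older exponent $s$ and
over true mixtures, the answer is as follows.
$$
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c}
 \text{exponent} & \text{minimal penalty} & \text{BIC}\\ \hline
 s=2 & \text{of order $\log\log n$ per component}
   & \text{strongly consistent}\\
 1\le s<2 & \frac{d+1}{2}\big(\frac1s-\frac12\big)\,q\log n
   & \text{strongly consistent}\\
 0<s<1 & \big\{\frac d4\big(\frac1s-1\big)\,q^2+o(q^2)\big\}\log n
   & \text{inconsistent}
\end{array}
$$
Here $s=1$ means a Lipschitz kernel and $s=2$ a Lipschitz gradient. The upper
bounds hold almost surely and without a prior bound on the order. The lower
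bounds for $s<2$ already apply to weak consistency with bounded order, and they
hold for a generic kernel in the sense of Baire. So the $\log\log n$ rate needs
exactly two derivatives, and BIC needs exactly one.

The second line has a simple explanation. A surplus component can be used to
split a true one. This involves $d+1$ free parameters, and the two parts can
move a distance $n^{-1/4}$ without being noticed. Up to the statistical
precision $n^{-1/2}$, a translate is an affine function of its location on the
scale $n^{-1/(2s)}$. Hence there are $n^{(d+1)(1/(2s)-1/4)}$ essentially
different splits, and the penalty must pay for the logarithm of this number.

This count suggests that BIC should survive down to $s=2/3$. It does not,
because a second effect appears as soon as $s<1$. Each \emph{true} component
then has polynomially many essentially different positions within distance
$n^{-1/2}$. We construct mixtures in which the components cannot profit from
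these positions, since the model of order $q^\star$ is too rigid, while a
single surplus component releases all of them at once. That component gains a
multiple of $q^\star\log n$. Penalties of order $q^2\log n$ are familiar from
coding arguments \cite{CGG09}, and for smooth kernels they are much larger than
necessary. Below the Lipschitz threshold they cannot be avoided.

Section \ref{sec:fluct} states upper and lower bounds on the likelihood ratio,
and Section \ref{sec:order} applies them to order estimation. The appendices
contain the proofs.

\section{Fluctuations of the likelihood}
\label{sec:fluct}

\subsection{Setting and notation}

Let $\Theta\subset\R^d$ be compact and convex with nonempty interior, and let
$f_0$ be a continuous, strictly positive probability density. For any function
$g$ on $\R^d$ we write $g_\theta=g(\cdot-\theta)$ and
$g_G=\int g_\theta\,G(d\theta)$; for the kernel we write simply $f_\theta$ and
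$f_G$. Let
$$
  \M_q=\Bigg\{\sum_{j=1}^q w_jf_{\theta_j}:
  w_j\ge0,\ \sum_{j=1}^q w_j=1,\ \theta_j\in\Theta\Bigg\}.
$$
Under $\PP$, the observations $X_1,X_2,\ldots$ are i.i.d.\ with density
$f^\star=f_{G^\star}$, where
$G^\star=\sum_{i\le q^\star}w_i^\star\delta_{\theta_i^\star}$ has positive
weights and distinct atoms in $\Theta$. Lemma \ref{lem:geom} below shows that
$f^\star$ determines $q^\star$. We put
$$
  \ell_n(f)=\sum_{i=1}^n\log f(X_i),\qquad
  \hat\ell_n(q)=\max_{f\in\M_q}\ell_n(f).
$$
The empirical process is $\nu_n(g)=n^{-1/2}\sum_{i\le n}\{g(X_i)-\EE g(X_1)\}$.
The norm and inner product of $L^2(f^\star dx)$ are $\|\cdot\|_2$ and
$\langle\cdot,\cdot\rangle$, and $h(f,g)^2=\int(\sqrt f-\sqrt g)^2dx$.

For a function $g$ on a convex set, let
$[g]_s=\sup_{x\ne y}|g(x)-g(y)|/|x-y|^s$ and
$$
  \|g\|_{(s)}=
  \begin{cases}
   \sup|g|+[g]_s, & 0<s\le1,\\
   \sup|g|+\sup|\nabla g|+[\nabla g]_{s-1}, & 1<s\le2.
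  \end{cases}
$$
Our results involve the two constants
$$
  \kappa_s=\frac{d+1}{2}\Big(\frac1s-\frac12\Big),\qquad
  \kappa_s'=\frac d2\Big(\frac1s-1\Big)_+ .
$$

\subsection{Upper bound}

We measure the smoothness of the kernel as follows.

\begin{aspt}
The function $F(x)=\|\theta\mapsto f_\theta(x)\|_{(s)}/f^\star(x)$, with the
norm taken on $\Theta$, belongs to $L^2(f^\star dx)$.
\end{aspt}

\begin{example}
Assumption A of \cite{GvH13} implies H$(2)$. If $\log f_0$ is Lipschitz, as it
is for the Laplace kernel, then H$(1)$ holds for every $f^\star$ with bounded
$F$.
\end{example}

\begin{thm}
\label{thm:upper}
Assume H$(s)$ for some $0<s\le2$. There is a nonrandom constant $C$ such that
$\PP$-a.s., for all sufficiently large $n$ and all $q\ge q^\star$,
$$
  \hat\ell_n(q)-\ell_n(f^\star)\le
  \{\kappa_s(q-q^\star)+\kappa_s'q^\star\}\log n+Cq\log\log n .
$$
\end{thm}

The proof is in Appendix \ref{app:upper}. Instead of covering the model by
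small balls, we cover it by pieces on which it is nearly affine. The
log-likelihood is nearly concave on each piece, so that maximizing over a piece
costs only $O(q\log\log n)$. The main term is the logarithm of the number of
pieces.

\subsection{Lower bound}

Call a strictly positive density $\phi$ \emph{tame} if $\log\phi$ is smooth and
each of its derivatives of positive order is bounded. The logistic and Student
densities are tame. The continuous positive densities form a complete metric
space for the distance $1\wedge\|\log f-\log g\|_{(s)}$, with the norm taken on
$\R^d$. Let $\mathcal K_s$ be the closure of the tame densities in this space.
Each kernel in $\mathcal K_s$ satisfies H$(s)$ for every $f^\star$, with
bounded $F$. We say that a property holds for \emph{generic}
$f_0\in\mathcal K_s$ if it holds outside a countable union of nowhere dense
sets. By Baire's theorem, such kernels are dense in $\mathcal K_s$.

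\begin{thm}
\label{thm:lower}
The following hold for generic $f_0\in\mathcal K_s$.
\begin{enumerate}
\item Let $1\le s<2$. For every $0<c<\kappa_s$ there is a mixture $f^\star$ of
order $2$ with
$$
  \limsup_{n\to\infty}\PP[\hat\ell_n(4)-\hat\ell_n(2)>2c\log n]=1 .
$$
\item Let $0<s<1$. For every $0<c<\kappa_s'$ and every $q^\star\ge q_0(c,d,s)$
there is a mixture $f^\star$ of order $q^\star$ with
$$
  \limsup_{n\to\infty}
  \PP[\hat\ell_n(q^\star+1)-\hat\ell_n(q^\star)>c\,q^\star\log n]=1 .
$$
\end{enumerate}
In particular, these events occur infinitely often $\PP$-a.s.
\end{thm}

The proof is in Appendix \ref{app:lower}.

\begin{rem}
The term $\kappa_s'q^\star\log n$ is present in Theorem \ref{thm:upper} even
for $q=q^\star$, so one might expect it to cancel in
$\hat\ell_n(q^\star+1)-\hat\ell_n(q^\star)$. Part (2) says that, to first order
in $q^\star$, all of it can be gained in this single step.
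\end{rem}

\section{Consistent order estimation}
\label{sec:order}

\subsection{Consistency}

In the following results, $\hat q_n$ is any maximizer over all $q\ge1$.

\begin{thm}
\label{thm:consist}
Assume H$(s)$. Then $\hat q_n\to q^\star$ $\PP$-a.s.\ in each of the following
cases.
\begin{enumerate}
\item $s=2$ and $\pen(n,q)=q\,\varpi(n)$, where
$\varpi(n)/\log\log n\to\infty$ and $\varpi(n)/n\to0$.
\item $1\le s<2$ and $\pen(n,q)=c\,q\log n$, where $c>\kappa_s$.
\item $0<s<1$ and $\pen(n,q)=\{c\,q+\kappa_s'\,q(q-1)/2\}\log n$, where
$c>\kappa_s$.
\end{enumerate}
\end{thm}

\subsection{Minimal penalties}

The rate $\log\log n$ in case (1) cannot be lowered even for $C^3$ kernels
\cite[Proposition 3.6]{GvH13}. The other two cases are sharp in their leading
constants. Given a kernel, call a penalty \emph{weakly consistent} if
$\PP[\hat q_n=q^\star]\to1$ for every finite mixture $f^\star$.

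\begin{thm}
\label{thm:minimal}
Let $0<s<2$. For generic $f_0\in\mathcal K_s$, every weakly consistent penalty
of the form $\pen(n,q)=\eta(q)\log n$, with $\eta(q)\uparrow\infty$, satisfies
$$
  \eta(4)-\eta(2)\ge2\kappa_s\quad\text{if }s\ge1,\qquad
  \liminf_{q\to\infty}\frac{\eta(q)}{q^2}\ge\frac{\kappa_s'}{2}
  \quad\text{if }s<1 .
$$
In particular, $c\,q\log n$ is not weakly consistent if $s\ge1$ and
$c<\kappa_s$, or if $s<1$ and $c$ is arbitrary.
\end{thm}

Both theorems are proved in Appendix \ref{app:order}. Since $\kappa_1=(d+1)/4$
is half of the coefficient of $q\log n$ in BIC, we obtain the following.

\begin{cor}
BIC is strongly consistent under H$(1)$. For each $s<1$ and generic
$f_0\in\mathcal K_s$, no constant multiple of the BIC penalty is weakly
consistent.
\end{cor}

For location mixtures, a diverging factor such as that of \cite{NN25} is thus
unnecessary in the Lipschitz case. Below it, every penalty linear in $q$ needs
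an unbounded factor.

\begin{rem}
The lower bounds concern the worst case. A particular kernel, such as the
Laplace kernel, or a particular $f^\star$ may admit a smaller penalty. We do
not decide the boundary case $c=\kappa_s$ for $1\le s<2$, and for $s<1$ we
identify only the leading term in $q$.
\end{rem}

\appendix

\section{Proof of Theorem \ref{thm:upper}}
\label{app:upper}

In this appendix, $C$ denotes constants that do not depend on $n$ or $q$.

\subsection{Localization}

Partition $\Theta$ into sets $A_1,\ldots,A_{q^\star}$ according to the nearest
true atom, and define
\begin{align*}
  m_1(G)&=\sum_i\bigg\{|G(A_i)-w_i^\star|
     +\bigg|\int_{A_i}(\theta-\theta_i^\star)\,dG\bigg|\bigg\},\\
  m_2(G)&=\int\min_i|\theta-\theta_i^\star|^2\,dG .
\end{align*}
The next lemma is a form of the local geometry theorem of \cite{GvH14}. We give
a proof that uses no smoothness, by the moment methods of \cite{Lin89,DG97}.

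\begin{lem}
\label{lem:geom}
For any kernel there is a constant $C$ such that every probability measure $G$
on $\Theta$ satisfies
$m_1(G)+m_2(G)\le C\int|f_G-f^\star|\,dx\le 2C\,h(f_G,f^\star)$.
\end{lem}

\begin{proof}
Choose $b>0$ so that $b|\theta|\le1$ on $\Theta$ and the Fourier transform of
$f_0$ has no zero in the closed ball of radius $2q^\star b$. The map
$T(\theta)=(\sin b\theta^k)_{k\le d}$ is bi-Lipschitz on $\Theta$, with
invertible derivative. If $P$ is a polynomial of degree at most $2q^\star$,
then $P\circ T$ is a trigonometric polynomial with frequencies in that ball.
Since $f_G$ is a convolution,
$$
  \bigg|\int P\circ T\,d(G-G^\star)\bigg|\le C_P\int|f_G-f^\star|\,dx .
$$
The choice $P(y)=\prod_i|y-T(\theta_i^\star)|^2$ bounds $m_2(G)$.

Now let $\psi(\theta)$ be $\mathbf 1_{A_i}(\theta)$ or a coordinate of
$\mathbf 1_{A_i}(\theta)(\theta-\theta_i^\star)$. Multiplying
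$\prod_{j\ne i}|y-T(\theta_j^\star)|^2$ by a suitable affine function, we
obtain $P$ such that $P\circ T$ and $\psi$ agree to first order at every true
atom. Then $|\psi-P\circ T|\le C\min_j|\theta-\theta_j^\star|^2$, and the bound
on $m_1(G)$ follows.
\end{proof}

Write $|g|_F=\sup_x|g(x)|/(F(x)f^\star(x))$. We have $|f_\theta|_F\le1$ and
$|f_\theta-f_{\theta'}|_F\le|\theta-\theta'|^{s\wedge1}$. Discretizing the
locations, and the weights in the $\ell^1$ norm, we see that for
$\gamma\le1/2$
\begin{equation}
\label{eq:net}
  \M_q\text{ contains a $\gamma$-net for $|\cdot|_F$ with at most
  $\gamma^{-Cq}$ elements.}
\end{equation}

\begin{lem}
\label{lem:crude}
There is a constant $C_0$, depending only on $\Theta$, $s$ and an upper bound
for $\|F\|_2$, such that for $n\ge2$, with probability at least $1-n^{-2}$,
$$
  \ell_n(f)-\ell_n(f^\star)\le C_0\,q\log n-n\,h(f,f^\star)^2
  \qquad\text{for all }q\ge1,\ f\in\M_q .
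$$
\end{lem}

\begin{proof}
For $f'$ in an $n^{-2}$-net of $\M_q$, let $U=f'/f^\star+n^{-2}F$. Then
$\EE\sqrt{U(X_1)}\le1-h(f',f^\star)^2/2+C/n$. By Markov's inequality,
$$
  \sum_{i\le n}\log U(X_i)\le-n\,h(f',f^\star)^2+2C+2x
$$
with probability at least $1-e^{-x}$. If $|f-f'|_F\le n^{-2}$, then
$f/f^\star\le U$ and $h(f,f')\le C/n$, so that
$|h(f,f^\star)^2-h(f',f^\star)^2|\le C/n$. Take for $x$ a large multiple of
$q\log n$, and sum over the net and over $q$.
\end{proof}

From now on $N$ is a large power of $2$, $N/2<n\le N$ and $q^\star\le q\le N$.
Put
$$
  L=\log N,\qquad \varepsilon=L\sqrt{q/N},\qquad \gamma=\varepsilon/L^3 .
$$
By Lemma \ref{lem:crude} and the Borel--Cantelli lemma, a.s.\ for all large $N$
and all such $n,q$, the maximizers of $\ell_n$ in $\M_q$ satisfy
$h(f,f^\star)\le\varepsilon$.

\subsection{Nearly affine pieces}

A \emph{box} is a list $B=(B_1,\ldots,B_q)$ of nonempty closed convex subsets
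of $\Theta$.

\begin{lem}
\label{lem:boxes}
There are a constant $K$ and families $\mathcal B=\mathcal B(N,q)$ of boxes
with
$$
  \log|\mathcal B|\le\{\kappa_s(q-q^\star)+\kappa_s'q^\star\}L+Cq\log L
$$
such that every $f\in\M_q$ with $h(f,f^\star)\le\varepsilon$ can be written as
$\sum_jw_jf_{\theta_j}$, where for some $B\in\mathcal B$
\begin{equation}
\label{eq:box}
  \theta_j\in B_j\ \text{ for all }j,\qquad
  \sum_{j}w_j(\diam B_j)^s\le K\gamma .
\end{equation}
\end{lem}

\begin{proof}
Let $\delta=\gamma^{1/s}$, and let $\varepsilon_0<1$ be a small constant. If
$\varepsilon>\varepsilon_0$, then $\log(1/\delta)\le C\log L$, and it suffices
to form the boxes from a grid of cubes of side $\delta$. So assume
$\varepsilon\le\varepsilon_0$.

Let $f=f_G$ with $G=\sum_jw_j\delta_{\theta_j}$. Define $i(j)$ by
$\theta_j\in A_{i(j)}$, and let $u_j=\theta_j-\theta^\star_{i(j)}$. By Lemma
\ref{lem:geom},
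\begin{equation}
\label{eq:mom}
  m_1(G)\le C\varepsilon,\qquad \sum_jw_j|u_j|^2\le C\varepsilon .
\end{equation}
If $\varepsilon_0$ is small, then $G(A_i)\ge w_i^\star/2$. We number the atoms
so that, for $i\le q^\star$, the atom $\theta_i$ is a heaviest one in $A_i$.
Then $w_i\ge1/(Cq)$ and $|u_i|\le C\sqrt{q\varepsilon}$ for $i\le q^\star$.

\textbf{Step 1} (\emph{surplus atoms}). Let $\rho=\delta/\sqrt\varepsilon$, so
that $\delta\le\rho\le1$, and let $D=1\vee\diam\Theta$. Using a geometric
progression of ratio $1+\rho$, partition $[-D,D]$ into at most $CL/\rho$
intervals, such that the interval containing $x$ has length at most
$\rho|x|+\delta/q$. The \emph{code} of $G$ records, for each $j>q^\star$, the
index $i(j)$ and the intervals containing $w_j$ and the coordinates of $u_j$.
There are at most $(CL/\rho)^{(d+1)(q-q^\star)}$ codes.

For $j>q^\star$, the code determines a closed convex set $B_j\ni\theta_j$ with
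$\diam B_j\le\rho|u_j|+C\delta$. By \eqref{eq:mom} and Jensen's inequality,
$$
  \sum_{j>q^\star}w_j(\diam B_j)^s\le C(\rho^s\varepsilon^{s/2}+\delta^s)
  =2C\gamma .
$$

\textbf{Step 2} (\emph{heaviest atoms}). Suppose $G$ and $G'$ satisfy
\eqref{eq:mom} and have the same code. As $\sum_jw_j|u_j|$ and
$\sum_jw_j'|u_j'|$ are at most $C\sqrt\varepsilon$,
$$
  \sum_{j>q^\star}|w_j-w_j'|\le2\rho,\qquad
  \sum_{j>q^\star}|w_ju_j-w_j'u_j'|\le C(\rho\sqrt\varepsilon+\delta)
  =2C\delta .
$$
The bound on $m_1$ now gives $|w_i-w_i'|\le C(\varepsilon+\rho)$ and
$|w_iu_i-w_i'u_i'|\le C(\varepsilon+\delta)$ for $i\le q^\star$. Hence
$$
  |u_i-u_i'|\le\frac{|w_iu_i-w_i'u_i'|+|w_i-w_i'|\,|u_i'|}{w_i}
  \le Cq^2(\varepsilon+\delta).
$$
Given the code, each $\theta_i$ with $i\le q^\star$ therefore lies in one of
$\{Cq^2(1+\varepsilon/\delta)\}^d$ cubes of side $\delta$. Let $B_i$ be the
intersection of that cube with $\Theta$. Then \eqref{eq:box} holds.

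\textbf{Step 3} (\emph{counting}). We have shown that
$$
  \log|\mathcal B|\le(d+1)(q-q^\star)\log(1/\rho)
  +dq^\star\log(1+\varepsilon/\delta)+Cq\log L .
$$
Up to terms $C\log L$, the two logarithms are at most
$(1/s-1/2)\log(1/\varepsilon)$ and $(1/s-1)_+\log(1/\varepsilon)$,
respectively. Finally, $\log(1/\varepsilon)\le L/2$.
\end{proof}

\subsection{Continuity of the likelihood}

To keep the likelihood ratios away from zero, let
$$
  \tilde f=(1-1/L)f+f^\star/L,\qquad y_f=\log(\tilde f/f^\star),\qquad
  R_n(f)=\sum_{i\le n}y_f(X_i).
$$
The functional $R_n$ is concave, and
\begin{equation}
\label{eq:tilde}
  (1-1/L)\{\ell_n(f)-\ell_n(f^\star)\}\le R_n(f),\qquad
  |y_f-y_{f'}|\le L\,|f-f'|_F\,F .
\end{equation}

\begin{lem}
\label{lem:cont}
Almost surely, for all large $N$ and all $n,q$ as above, we have
$R_n(f)\le R_n(f')+Cq$ whenever $f,f'\in\M_{2q}$, $|f-f'|_F\le2K\gamma$ and
$h(\tilde f',f^\star)\le2\varepsilon$.
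\end{lem}

\begin{proof}
We first bound the mean. Since $\log x\le x-1$, and
$|1/r-1|\le2L|1-\sqrt r|$ for $r\ge1/L$,
$$
  \EE(y_f-y_{f'})(X_1)\le\int(\tilde f-\tilde f')
  \Big(\frac{f^\star}{\tilde f'}-1\Big)dx
  \le2K\gamma\,\|F\|_2\cdot4L\varepsilon\le\frac{Cq}{N}.
$$

For the fluctuation we use \cite[Theorem 2.1]{BT08}: a square integrable
martingale with $M_0=0$ satisfies
$\mathbf P[|M_n|\ge x,\ [M]_n+\langle M\rangle_n\le y]\le2e^{-x^2/(2y)}$. Let
$\Omega_n=\{\sum_{i\le n}F(X_i)^2\le2n\|F\|_2^2\}$, which a.s.\ holds for all
large $n$. It follows that if $|g|\le bF$, then
$$
  \PP[\Omega_n\cap\{|\nu_n(g)|>Cb\sqrt x\}]\le2e^{-x}.
$$
By \eqref{eq:net}, $\M_{2q}$ has $2^{-j}\gamma$-nets $\mathcal N_j$, $j\ge0$,
with $\log|\mathcal N_j|\le Cq(L+j)$. Apply the last inequality to all
$y_g-y_{g'}$ with $g,g'\in\mathcal N_j\cup\mathcal N_{j+1}$, taking
$b=L|g-g'|_F$ and for $x$ a large multiple of $q(L+j)$. The exceptional
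probabilities, summed over $g,g',j,q,n$, are at most $1/N$. We approximate $f$
and $f'$ along the nets and telescope. This gives, a.s.\ for all large $N$,
$$
  \sqrt n\,|\nu_n(y_f-y_{f'})|\le CL\gamma\sum_{j\ge0}2^{-j}\sqrt{Nq(L+j)}
  \le Cq .
$$
Adding the two bounds proves the lemma.
\end{proof}

The last step compares the maximum of the likelihood on a convex set with its
average, by shrinking the set towards the maximizer. This device comes from the
analysis of universal portfolios by Blum and Kalai \cite{BK99}. Because we have
localized, a logarithmic shrinking factor is enough.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\textbf{Step 1} (\emph{convex pieces}). Parametrize $\M_q$ by
$z=(w_j,w_j\theta_j)_{j\le q}\in\R^{(d+1)q}$, and write $f^z$ for the
corresponding density. For $B\in\mathcal B$, the set $Z_B$ of parameters
satisfying \eqref{eq:box} is convex. Fix $\bar\theta_j\in B_j$. On $Z_B$, the
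density $f^z$ is within $|\cdot|_F$-distance $K\gamma$ of
$$
  \sum_jw_jf_{\bar\theta_j}\quad(s\le1),\qquad
  \sum_jw_j\{f_{\bar\theta_j}+(\theta_j-\bar\theta_j)\cdot
  \nabla_\theta f_{\bar\theta_j}\}\quad(s>1),
$$
and these functions are linear in $z$. So for any convex combination
$z=\sum_kc_kz_k$ of points of $Z_B$,
\begin{equation}
\label{eq:affine}
  \Big|f^z-\sum_kc_kf^{z_k}\Big|_F\le2K\gamma .
\end{equation}
Let $\mathcal C_B$ be the convex hull of
$\{z\in Z_B:h(f^z,f^\star)\le\varepsilon\}$, and discard $B$ if it is empty.
By \eqref{eq:affine} and convexity of $h^2$, every $z\in\mathcal C_B$ satisfies
$h(\tilde f^z,f^\star)\le\varepsilon+C\gamma\sqrt L\le2\varepsilon$.

\textbf{Step 2} (\emph{averages}). Let $\mu_B$ be the uniform distribution on
$\mathcal C_B$, within its affine hull, and let
$$
  I_n^\pm(B)=\int e^{\pm R_n(f^z)}\,\mu_B(dz).
$$
For fixed $N$ and $q$, the sequence $I_n^+(B)$ is a positive martingale with
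mean one. By the maximal inequality, outside an event of probability
$e^{-q}L^{-2}$,
\begin{equation}
\label{eq:plus}
  \log I_n^+(B)\le\log|\mathcal B|+q+2\log L
  \qquad\text{for all $n$ and $B\in\mathcal B$.}
\end{equation}
These probabilities are summable over $q$ and over the powers $N$ of $2$. Next,
with $r=(\tilde f^z/f^\star)(X_1)$,
$$
  \EE[1/r]=1+\EE[(1-r)^2/r]\le1+4L(2\varepsilon)^2 .
$$
Thus $\EE I_n^-(B)\le e^{16qL^3}$. As $\log|\mathcal B|\le CqL$, Markov's
inequality shows that $\log I_n^-(B)\le17qL^3$ for all $n,q,B$, outside events
of summable probability. Almost surely, this bound and \eqref{eq:plus} hold for
all large $N$.

\textbf{Step 3} (\emph{shrinking}). Let $t=L^{-3}$ and $z,z'\in\mathcal C_B$.
By \eqref{eq:affine}, Lemma \ref{lem:cont} and concavity,
$$
  R_n(f^{(1-t)z+tz'})\ge R_n((1-t)f^z+tf^{z'})-Cq
  \ge(1-t)R_n(f^z)+tR_n(f^{z'})-Cq .
$$
Restrict the integral $I_n^+(B)$ to $(1-t)z+t\,\mathcal C_B$. Jensen's
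inequality for the convex function $x\mapsto x^{-t}$ gives
$$
  I_n^+(B)\ge t^{(d+1)q}\,e^{(1-t)R_n(f^z)-Cq}\,I_n^-(B)^{-t}.
$$
Hence $(1-t)R_n(f^z)\le\log|\mathcal B|+Cq\log L$. By Lemma \ref{lem:boxes},
this applies to the maximizer of $\ell_n$ in $\M_q$. We now use
\eqref{eq:tilde}. Dividing by $(1-t)(1-1/L)$ and replacing $L$ by $\log n$
change the bound by at most $Cq$. This proves the theorem for $q\le N$.

For $q>N$, we have
$\hat\ell_n(q)-\ell_n(f^\star)\le\sum_{i\le n}F(X_i)\le Cq$ on $\Omega_n$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

We show that an arbitrarily small perturbation of a tame kernel produces a
large likelihood ratio at one sample size. A category argument then gives
kernels for which this happens at infinitely many sample sizes.

\subsection{The perturbed kernel}

By translation, we may assume that $0$ is interior to $\Theta$. Let $e$ be the
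first coordinate vector. Fix $q^\star\ge2$, $\alpha>0$, $0<\tau<1/(6s)$ and
$0<\zeta<1/2$. Let $p>0$ be so small that $\Theta$ contains the ball of radius
$3q^\star p$ about $0$, and let $\phi$ be a tame density with
\begin{equation}
\label{eq:osc}
  \sup_{|x-y|\le3q^\star p}|\log\phi(x)-\log\phi(y)|<\zeta .
\end{equation}
The measure $G^\star$ will be supported in $\{0,pe,\ldots,2q^\star pe\}$, and
we write $\phi^\star=\phi_{G^\star}$.

In this appendix, $C$ depends only on $d,s,q^\star,\alpha$; in particular, it
does not depend on $\zeta$, $p$ or $\phi$. The symbols $O$, $o$ and $\asymp$
refer to $n\to\infty$ and may depend on all the fixed quantities.

Let $\omega$ be the smallest odd multiple of $\pi/p$ that exceeds
$n^{1/(2s)-\tau}$, and put
$$
  \lambda=n^{1/(2s)-2\tau},\qquad \sigma=n^{-1/(2s)+3\tau},\qquad
  a=\alpha\sqrt{(\log n)/n}.
$$
Define
$$
  \Phi(x)=\omega x^1+\lambda\sum_{k=1}^d\cos(2\pi x^k/p),\qquad
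  W=\sqrt2\cos\Phi,\qquad f_0=\phi\,(1+aW)/Z,
$$
where $Z=1+O(a)$ is the normalizing constant. For $j\le2$, the derivatives of
order $j$ of $\log(1+aW)$ are $O(a\omega^j)$. Hence
$\|\log(1+aW)\|_{(s)}=O(a\omega^s)\to0$. So $f_0$ is tame for large $n$, and it
converges to $\phi$ in $\mathcal K_s$.

Until Section \ref{sec:baire}, the likelihoods and the law of the $n$
observations refer to this kernel, which depends on $n$. Note that
$f^\star=\phi^\star(1+O(a))$. The function $W$ changes sign under one fixed
shift and, approximately, under one very small shift:
\begin{equation}
\label{eq:anti}
  W_{u+pe}=-W_u,\qquad
  \sup|W_v+W|=O(n^{-\tau})\quad\text{for }v=\pi e/\omega .
\end{equation}
Shifts of intermediate size give nearly orthogonal functions.

\begin{lem}
\label{lem:orth}
Let $b$ be a smooth function with $b,\nabla b\in L^1(dx)$. Uniformly in $u,u'$
with $\sigma\le|u-u'|\le p/2$, the integrals
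$$
  \int bW_u\,dx,\qquad \int b\,(W_u^2-1)\,dx,\qquad \int bW_uW_{u'}\,dx
$$
are $O(n^{-\tau/2})$.
\end{lem}

\begin{proof}
We have $W_uW_{u'}=\cos(\Phi_u+\Phi_{u'})+\cos(\Phi_u-\Phi_{u'})$. For
arbitrary $u,u'$, the functions $e^{i\Phi_u}$ and $e^{i(\Phi_u+\Phi_{u'})}$ are
products of $e^{i\omega x^1}$ or $e^{2i\omega x^1}$ with a function of modulus
one and gradient $O(\lambda)$. By integration by parts, their integrals against
$b$ are $O(\lambda/\omega)=O(n^{-\tau})$.

It remains to treat $\Phi_u-\Phi_{u'}$. Choose $k$ to maximize
$|u^k-u'^{\,k}|$. As a function of $x^k$, this phase is a constant plus a
translate of $\mu\sin(2\pi x^k/p)$, where
$\mu=2\lambda|\sin(\pi(u^k-u'^{\,k})/p)|$ is at least of order $n^\tau$. By van
der Corput's lemma \cite[Chapter VIII]{Ste93}, the integral of
$e^{i\mu\sin(2\pi y/p)}$ over any interval of length at most one is
$O(\mu^{-1/2})$. Integrate by parts in $x^k$ on each unit interval, sum, and
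integrate over the other coordinates. This gives the bound
$O(\mu^{-1/2})\int(|b|+|\nabla b|)\,dx$.
\end{proof}

Write $S_u=\nu_n(W_u)$. The next lemma finds large values among these
variables. It uses the truncated second moment argument familiar from the
random energy model \cite{Der81}.

\begin{lem}
\label{lem:rem}
Fix $r>0$ and $k\in\{1,2\}$, and let $\beta=\sqrt{2r\log n}$. Let $V$ be a
$\sigma$-separated subset of the ball of radius $3n^{-1/4}$, and let
$\mathcal E$ be a nonempty family of $k$-element subsets of $V$. Suppose that,
for $1\le j\le k$, two independent uniform members of $\mathcal E$ share
exactly $j$ points with probability $o(n^{-jr(1+2\tau)})$. Then, with
probability tending to one, there is $E\in\mathcal E$ such that
$S_u\ge(1-\tau)\beta$ for all $u\in E$. The same holds with $-S_u$ in place of
$S_u$.
\end{lem}

\begin{proof}
The functions $W_u$ are bounded. By Lemma \ref{lem:orth} with $b=\phi^\star$,
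their variances and covariances are within $O(n^{-\tau/2}+a)$ of $1$ and $0$.
Expanding the cumulant generating function, we get
\begin{equation}
\label{eq:mgf}
  \EE\exp\Big(\sum_ut_uS_u\Big)=\exp\Big(\frac12\sum_ut_u^2+o(1)\Big),
\end{equation}
uniformly over sums with at most four distinct $u\in V$ and
$|t_u|\le(1+\tau)\beta$.

Let $Y_u=e^{\beta S_u-\beta^2/2}$ and
$\bar Y_u=Y_u\mathbf 1\{|S_u-\beta|\le\tau\beta\}$. Let $\bar Y$ be the average
of $\prod_{u\in E}\bar Y_u$ over $E\in\mathcal E$. We have
$$
  \mathbf 1\{\pm(S_u-\beta)>\tau\beta\}
  \le e^{\pm\tau\beta(S_u-\beta)-\tau^2\beta^2}.
$$
By \eqref{eq:mgf}, truncation therefore changes the mean of
$\prod_{u\in E}Y_u$ by $O(e^{-\tau^2\beta^2/2})$, and $\EE\bar Y\to1$.

Moreover, $\bar Y_u^2\le n^{r(1+2\tau)}Y_u$. If $E$ and $E'$ share $j$ points,
then \eqref{eq:mgf} gives
$$
  \EE\prod_{u\in E}\bar Y_u\prod_{u\in E'}\bar Y_u
  \le(1+o(1))\,n^{jr(1+2\tau)} .
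$$
Hence $\EE\bar Y^2\le1+o(1)$ and $\PP[\bar Y>0]\to1$. The proof for $-S_u$ is
identical.
\end{proof}

\subsection{Expansion of the likelihood}

We use the following elementary bound. Let $(g_z)$ be uniformly bounded
functions, indexed by a subset of a fixed ball in $\R^k$, such that
$\sup|g_z-g_{z'}|\le n^{1+1/s}|z-z'|$. Bernstein's inequality on an
$n^{-2-1/s}$-net shows that, with probability tending to one,
\begin{equation}
\label{eq:bern}
  |\nu_n(g_z)|\le C_{k,s}\,\|g_z\|_2\sqrt{\log n}+1\qquad\text{for all }z .
\end{equation}
This applies to $W_u$ and to $W_u-W_{u'}$, for $|u|,|u'|\le1$.

For a constant $K$, let $\mathcal G_n(K)$ be the set of probability measures
$G$ with $m_1(G)\le Ka$ that have at most $q^\star+2$ atoms, each within
$3n^{-1/4}$ of a true atom. Define
$$
  \Delta_G=W_G-W_{G^\star},\qquad
  J_n(\Delta)=a\sqrt n\,\nu_n(\Delta)-\tfrac12na^2\|\Delta\|_2^2 .
$$
By \eqref{eq:anti}, $\Delta_G$ is a combination of at most $2q^\star+2$
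functions $W_u$ with $|u|\le1$, with coefficients in $[-1,1]$. By
\eqref{eq:bern}, changing these coefficients by at most $\zeta$ changes
$J_n(\Delta_G)$ by at most $C\zeta\log n$. We refer to this as \emph{rounding}.

\begin{lem}
\label{lem:expand}
For every fixed $K$, with probability tending to one, all
$G\in\mathcal G_n(K)$ satisfy
$$
  \ell_n(f_G)-\ell_n(f^\star)\le J_n(\Delta_G)+C\zeta\log n ,
$$
and those with $m_1(G)\le n^{-1/2}$ also satisfy
$$
  \ell_n(f_G)-\ell_n(f^\star)\ge J_n(\Delta_G)-C\zeta\log n .
$$
The constant $C$ does not depend on $K$.
\end{lem}

\begin{proof}
Taylor expansion about the true atoms gives
$\phi_G/\phi^\star=1+g^G+O(n^{-1/2})$. Here $g^G$ is a combination of the fixed
bounded functions $\phi_{\theta_i^\star}/\phi^\star$ and
$\partial_k\phi_{\theta_i^\star}/\phi^\star$, with coefficients bounded by
$m_1(G)$. By \eqref{eq:osc}, $|\phi_\theta/\phi^\star-1|\le2\zeta$ at every
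atom $\theta$ of $G$ or $G^\star$. Since
$$
  \frac{Zf_G}{\phi^\star}=\frac{\phi_G}{\phi^\star}
  +a\int\frac{\phi_\theta}{\phi^\star}\,W_\theta\,G(d\theta)
$$
and $n^{-1/2}=o(a)$, we obtain for large $n$
$$
  y^G:=\log(f_G/f^\star)=g^G+a\Delta_G+a\xi^G,\qquad \sup|\xi^G|\le C\zeta .
$$
From $\EE e^{y^G(X_1)}=1$ we get $\EE y^G(X_1)=-\frac12\|y^G\|_2^2+O(a^3)$.
Hence
$$
  \ell_n(f_G)-\ell_n(f^\star)=\sqrt n\,\nu_n(g^G)
  +a\sqrt n\,\nu_n(\Delta_G+\xi^G)-\tfrac12n\|y^G\|_2^2+o(1).
$$
The first term is $O_{\mathbf P}(\sqrt{\log n})$, uniformly in $G$. For each
assignment of the atoms to the sets $A_i$, the function $\xi^G$ is Lipschitz in
the weights and locations with constant $O(1/a+\omega)$. So \eqref{eq:bern}
gives $a\sqrt n\,|\nu_n(\xi^G)|\le C\zeta\log n$.

By Lemma \ref{lem:orth}, $\langle g^G,\Delta_G\rangle=o(a)$. Therefore
$$
  \|y^G\|_2\ge\|g^G+a\Delta_G\|_2-Ca\zeta\ge a(\|\Delta_G\|_2-C\zeta-o(1)).
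$$
As $\|\Delta_G\|_2\le2\sqrt2$, this implies
$\|y^G\|_2^2\ge a^2(\|\Delta_G\|_2^2-C\zeta)$ for large $n$, which proves the
first claim. If $m_1(G)\le n^{-1/2}$, then $\sup|g^G|=o(a)$, and so
$\|y^G\|_2^2\le a^2(\|\Delta_G\|_2^2+C\zeta)$. This proves the second.
\end{proof}

\subsection{Splitting two components}

Moving a true atom removes its own contribution to $W_{G^\star}$, and this
lowers the likelihood. To reach the sharp constant, we use two atoms whose
contributions cancel, and we split both.

\begin{prop}
\label{prop:split}
Let $1\le s<2$, $0<c<\kappa_s$ and $q^\star=2$. There are $\alpha,\tau,\zeta$
such that, for all $p,\phi$ as above and
$G^\star=\frac12(\delta_0+\delta_{pe})$,
$$
  \PP[\hat\ell_n(4)-\ell_n(f^\star)>2c\log n]\to1 .
$$
\end{prop}

\begin{proof}
Choose $c/2<r<\kappa_s/2$, and then $\tau$ so small that
$$
  2r(1-2\tau)>c,\qquad 2r(1+2\tau)<\kappa_s-3(d+1)\tau .
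$$
Let $\beta=\sqrt{2r\log n}$, and define $\alpha$ by $a\sqrt n=4\beta$. Put
$R=n^{-1/4}$ and $M=R/\sigma$, so that $M^{d+1}=n^{\kappa_s-3(d+1)\tau}$.

Choose $\asymp M^{d-1}$ unit vectors $x$ such that all the vectors $\pm x$ are
$1/M$-separated. For $i=1,2$, let $\mathcal E_i$ consist of the pairs
$$
  \{(iR+j\sigma)x,\ -(iR+j'\sigma)x\},\qquad j,j'\in\mathbb Z\cap[0,\zeta M].
$$
The points occurring in $\mathcal E_1\cup\mathcal E_2$ are $\sigma$-separated
and have norm at most $3R$. Two independent uniform members of $\mathcal E_i$
share one point with probability $O(M^{-d})$, and two points with probability
$O(M^{-d-1})$. Since $d\ge(d+1)/2$, Lemma \ref{lem:rem} applies. With
probability tending to one, there are $\{u_i,u_i'\}\in\mathcal E_i$ such that
$$
  S_{u_1},\ S_{u_1'},\ -S_{u_2},\ -S_{u_2'}\ \ge\ (1-\tau)\beta .
$$

Let $\theta_1^\star=0$ and $\theta_2^\star=pe$. Form $G$ by dividing the mass
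at $\theta_i^\star$ between $\theta_i^\star+u_i$ and $\theta_i^\star+u_i'$, so
as to preserve its barycenter. Then $m_1(G)=0$, and the four weights are within
$\zeta$ of $1/4$. By \eqref{eq:anti}, $W_{G^\star}=0$, and rounding turns
$\Delta_G$ into $\frac14(W_{u_1}+W_{u_1'}-W_{u_2}-W_{u_2'})$. Lemmas
\ref{lem:orth} and \ref{lem:expand} give
$$
  \ell_n(f_G)-\ell_n(f^\star)\ge4(1-\tau)\beta^2-2\beta^2-C\zeta\log n
  =\{4r(1-2\tau)-C\zeta\}\log n .
$$
This exceeds $2c\log n$ if $\zeta$ is small.
\end{proof}

\subsection{Releasing many components}

We now use one heavy atom and $m$ light atoms, placed so that their
contributions to $W_{G^\star}$ have opposite signs. The norm of $W_{G^\star}$
is then as small as the triangle inequality allows for these weights. This
prevents the light atoms from moving in different directions. One surplus atom
removes the obstruction, by cancelling part of the heavy atom.

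\begin{prop}
\label{prop:lock}
Let $0<s<1$ and $0<c<\kappa_s'$. For every sufficiently large $q^\star=m+1$
there are $\alpha,\tau,\zeta$ such that, for all $p,\phi$ as above and
$$
  G^\star=\frac23\,\delta_0+\frac1{3m}\sum_{i=1}^m\delta_{(2i-1)pe},
$$
we have
$\PP[\hat\ell_n(q^\star+1)-\hat\ell_n(q^\star)>c\,q^\star\log n]\to1$.
\end{prop}

\begin{proof}
Choose $c<r<\kappa_s'$ and then $\tau$, independently of $m$, so that
$$
  r(1-2\tau)>c,\qquad r(1+2\tau)<\kappa_s'-3d\tau .
$$
Let $\beta=\sqrt{2r\log n}$, and define $\alpha$ by $a\sqrt n=3m\beta$. Number
the true atoms as $\theta_0^\star=0$ and $\theta_i^\star=(2i-1)pe$. By
\eqref{eq:anti}, $W_{G^\star}=W/3$. All assertions below hold with probability
tending to one.

\textbf{Step 1} (\emph{order $q^\star+1$}). The ball of radius $n^{-1/2}$
contains $\asymp n^{\kappa_s'-3d\tau}$ points of $\sigma\mathbb Z^d$. Divide
them into $m$ sets of comparable size. Lemma \ref{lem:rem} with $k=1$ provides
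a point $u_i$ in the $i$th set with $-S_{u_i}\ge(1-\tau)\beta$. With $v$ as in
\eqref{eq:anti}, let
$$
  G=\frac12\,\delta_0+\frac16\,\delta_v
  +\frac1{3m}\sum_{i=1}^m\delta_{\theta_i^\star+u_i}.
$$
This measure has $q^\star+1$ atoms. Since $|v|=o(n^{-1/2})$, we have
$m_1(G)\le n^{-1/2}$. Moreover,
$$
  \Delta_G=-\frac1{3m}\sum_{i=1}^mW_{u_i}+\frac16(W_v+W).
$$
The last term is nonrandom and uniformly $o(1)$, so it contributes $o(\log n)$
to $J_n(\Delta_G)$. Lemmas \ref{lem:orth} and \ref{lem:expand} give
\begin{equation}
\label{eq:free}
  \hat\ell_n(q^\star+1)-\ell_n(f^\star)\ge\{mr(1-2\tau)-C\zeta\}\log n .
\end{equation}

\textbf{Step 2} (\emph{order $q^\star$}). Now let $G$ maximize the likelihood
among measures with at most $q^\star$ atoms. The kernels $f_0$ satisfy H$(s)$
with $F$ bounded uniformly in $n$. So Lemma \ref{lem:crude} gives
$h(f_G,f^\star)=O(a)$, and hence $\int|\phi_G-\phi^\star|\,dx=O(a)$. Lemma
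\ref{lem:geom}, applied to the fixed kernel $\phi$, gives $m_1(G)=O(a)$. Thus
each set $A_i$ contains exactly one atom $\theta_i^\star+u_i$ of $G$, with
$|u_i|=O(a)$ and weight $w_i^\star+O(a)$. In particular,
$G\in\mathcal G_n(K)$ for a fixed $K$.

Rounding turns $3m\Delta_G$ into
$$
  D=2mW_{u_0}-\sum_{i=1}^mW_{u_i}-mW=\sum_{i=1}^{2m}(W_{u_0}-W_{u_i}),
$$
where we set $u_i=0$ for $m<i\le2m$. Let $y=\|D\|_2$. As
$\|W_u\|_2=1+o(1)$ uniformly in $u$,
$$
  \sum_{i=1}^{2m}\|W_{u_0}-W_{u_i}\|_2^2
  =2\langle D,W_{u_0}\rangle+o(1)\le2y+o(1).
$$
Apply \eqref{eq:bern} to each difference separately, and then use the
Cauchy--Schwarz inequality. This yields
$$
  \nu_n(D)\le\{C_1\sqrt{my}+o(1)\}\sqrt{\log n},
$$
where $C_1$ depends on $d$ and $s$, but not on $m$. Consequently
$$
  \frac{J_n(D/(3m))}{\log n}\le\sup_{y\ge0}\{C_1\sqrt{2rmy}-ry^2\}+o(1)
  \le C_2\,m^{2/3}+o(1),
$$
with $C_2=C_2(d,s)$. By Lemma \ref{lem:expand},
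\begin{equation}
\label{eq:locked}
  \hat\ell_n(q^\star)-\ell_n(f^\star)\le\{C_2\,m^{2/3}+C\zeta\}\log n .
\end{equation}

\textbf{Step 3} (\emph{conclusion}). For all large $m$ we have
$mr(1-2\tau)-C_2m^{2/3}>c(m+1)$. Given such an $m$, choose $\zeta$ small and
subtract \eqref{eq:locked} from \eqref{eq:free}.
\end{proof}

\subsection{Generic kernels}
\label{sec:baire}

It remains to pass to a kernel that does not depend on $n$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix a rational $c$ and an order $q^\star$ to which Proposition
\ref{prop:split} or \ref{prop:lock} applies, and take the corresponding
$\zeta$. For a small rational $p$, let $\mathcal O_p$ be the set of kernels in
$\mathcal K_s$ that satisfy \eqref{eq:osc}. It is open. Let $\mathcal U_{p,k}$
be the set of kernels in $\mathcal K_s$ for which the event in the proposition,
with the measure $G^\star$ given there, has probability greater than $1-1/k$
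for some $n\ge k$.

The set $\mathcal U_{p,k}$ is open. Indeed, if $\log f_0$ changes uniformly by
at most $b$, then the statistic changes by at most $2nb$, and the density of
the sample changes by a factor between $e^{-nb}$ and $e^{nb}$. By the
proposition, every tame kernel in $\mathcal O_p$ is a limit of kernels in
$\mathcal U_{p,k}$. Hence $\mathcal O_p\setminus\mathcal U_{p,k}$ is nowhere
dense.

Let $f_0\in\mathcal K_s$ lie outside all these sets, of which there are
countably many as $c,q^\star,p,k$ vary. Since $\log f_0$ is uniformly
continuous, for each $c$ and $q^\star$ there is a $p$ with
$f_0\in\mathcal O_p$. Then $f_0\in\bigcap_k\mathcal U_{p,k}$. This proves part
(2). For part (1), apply this with a rational number between $c$ and
$\kappa_s$. As $\kappa_s'=0$, Theorem \ref{thm:upper} gives
$\hat\ell_n(2)-\ell_n(f^\star)=O(\log\log n)$ a.s., and the claim follows.
\end{proof}

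\section{Proofs of Theorems \ref{thm:consist} and \ref{thm:minimal}}
\label{app:order}

\begin{proof}[Proof of Theorem \ref{thm:consist}]
A measure with fewer than $q^\star$ atoms gives no mass to some $A_i$. By Lemma
\ref{lem:geom}, $h(f,f^\star)$ is therefore bounded away from zero on $\M_q$
for $q<q^\star$. By Lemma \ref{lem:crude},
$\limsup_n\{\hat\ell_n(q)-\hat\ell_n(q^\star)\}/n<0$ a.s.\ for these $q$. As
$\pen(n,q^\star)=o(n)$, we have $\hat q_n\ge q^\star$ eventually.

For $q>q^\star$ we have $q\le(q^\star+1)(q-q^\star)$. By Theorem
\ref{thm:upper}, a.s.\ for all large $n$,
$$
  \sup_{q>q^\star}\frac{\hat\ell_n(q)-\hat\ell_n(q^\star)}{q-q^\star}
  \le(\kappa_s+\kappa_s'q^\star)\log n+C(q^\star+1)\log\log n .
$$
The ratio $\{\pen(n,q)-\pen(n,q^\star)\}/(q-q^\star)$ equals $\varpi(n)$ in
case (1), where $\kappa_2=\kappa_2'=0$. It is at least
$(c+\kappa_s'q^\star)\log n$ in cases (2) and (3). In all cases
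$\hat q_n\le q^\star$ eventually.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimal}]
Take a kernel as in Theorem \ref{thm:lower}. If $\hat q_n=q^\star$, then
$\hat\ell_n(q)-\hat\ell_n(q^\star)\le\{\eta(q)-\eta(q^\star)\}\log n$ for all
$q$. For $s\ge1$, weak consistency thus forces $\eta(4)-\eta(2)\ge2c$ for every
$c<\kappa_s$. For $s<1$, it forces $\eta(q+1)-\eta(q)\ge cq$ for every
$c<\kappa_s'$ and all large $q$. Summing over $q$ completes the proof.
\end{proof}

\end{document}
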